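\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Wset}{\mathbb{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ric}{\mathcal{R}}
\newcommand{\Cl}{\mathcal{C}_\lambda}

\title{\bf Minimax Wasserstein Control of Linear Systems\\
with Convex Costs of Bounded Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we extend the infinite-horizon theory of minimax control with a Wasserstein penalty from quadratic costs to coercive convex costs whose curvature is bounded by that of a quadratic. The nominal distribution is any compactly supported law, the disturbance may be confined to a closed convex set, and additional inputs may be constrained or have nonsmooth costs. We assume that the bounding linear-quadratic problem is stabilizable and observable, and that the penalty is strictly above the level at which its Riccati recursion breaks down. The average-cost Bellman equation then has a unique normalized solution in a class of convex functions of bounded curvature. From any terminal cost in this class, the gradients of the value iterates converge at the rate $j^{-1/2}$ in the horizon $j$, with no discounting, mixing or strict convexity. The limiting policy is minimax optimal up to a cost that is bounded in the horizon. For strongly convex costs, convergence is geometric and the worst-case closed loop contracts in mean square. Over this class of problems, neither the range of penalties nor the exponent $1/2$ can be improved.
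\end{abstract}

\section{Introduction}

A controller designed from a finite sample of disturbances has to operate under a distribution that differs from the empirical one. One way to account for the difference is to let an opponent choose the distribution at each stage and to charge it $\lambda$ times the squared Wasserstein distance from the data. Kim and Yang~\cite{KY20} solved this game for a linear system $x_{t+1}=Ax_t+Bu_t+\Xi w_t$ with stage cost $x^\top Qx+u^\top Ru$. They showed that the finite-horizon Riccati recursion converges and that its limit gives an optimal policy which stabilizes the mean state. Their argument needs a quadratic value function, which is lost as soon as one uses a Huber cost, a dead zone, a saturating actuator, or a known bound on the disturbance. It also needs
\begin{equation}\label{sign}
W:=BR^{-1}B^\top-\lambda^{-1}\Xi\Xi^\top\succeq0,
\end{equation}
which forces the disturbance to enter through the input channels.

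The closest later works are the average-cost analysis in~\cite{KY23} and the turnpike estimates in~\cite{WJ26}. Both keep quadratic costs and~\eqref{sign}. For quadratic costs, \eqref{sign} can be avoided by $H_\infty$ theory~\cite{BB95,KNP91}; see~\cite{LZHM22} for a game with both random and adversarial disturbances. Nonquadratic Wasserstein control is treated in~\cite{Y21}, where a discount factor makes the Bellman operator a contraction. Undiscounted robust value iteration has been studied on finite state spaces under recurrence conditions~\cite{WV23}. A linear system driven by finitely many atoms need not satisfy conditions of that kind. Deterministic $H_\infty$ control with specially structured nonquadratic costs is considered in~\cite{HGH25}.

We show that the Riccati recursion of~\cite{KY20} governs a much larger family of problems. Under stabilizability and observability, if the recursion is well defined for some penalty smaller than $\lambda$, then relative value iteration converges for \emph{every} coercive convex cost with curvature at most $\mathrm{diag}(Q,R)$ and every compactly supported nominal law (Theorem~\ref{thm:main}). Condition~\eqref{sign} is not used. Theorems~\ref{thm:opt} and~\ref{thm:stab} give the corresponding optimality and stability results. To our knowledge, these results are new for nonquadratic costs and for restricted supports. We claim no novelty for the purely quadratic Lemma~\ref{lem:ric}.

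The proof compares two solutions of the state--costate equations through the form $\tilde x^\top\tilde p-\tilde p^\top X\tilde p$, where $X^{-1}$ is a strict supersolution of the Riccati equation. The pairing $\tilde x^\top\tilde p$ is a classical tool for convex control~\cite{R73} and forward--backward equations~\cite{PW99}, but the opponent destroys its monotonicity in time. We restore monotonicity using the cocoercivity of gradients~\cite{BH77}. Combining cocoercivity with a quadratic storage function is an idea familiar from the analysis of optimization algorithms~\cite{LRP16}.

Section~\ref{sec:setup} states the problem. Sections~\ref{sec:finite} and~\ref{sec:infinite} treat the finite and infinite horizons. Section~\ref{sec:hinf} compares our hypotheses with those of the quadratic theory, and Section~\ref{sec:ex} gives examples that show the limits of the results.

\section{The Setup}\label{sec:setup}

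\subsection{Ambiguous Systems with Convex Costs}

The system is
\begin{equation}\label{sys}
x_{t+1}=Ax_t+\hat Ba_t+\Xi w_t,\qquad a_t=(u_t,v_t),\quad \hat B=[B\ \ B_v],
\end{equation}
with $x_t\in\R^n$, $u_t\in\R^m$ and $v_t\in\R^l$. The input $v$ may be constrained or have a nonsmooth cost, and either input may be absent. The disturbance lies in a closed convex set $\Wset\subseteq\R^k$. The nominal distribution $\nu$ has compact support in $\Wset$ and arbitrary mean. An empirical distribution is the main example. We write $|x|_M^2=x^\top Mx$ and $\theta=1/\lambda$.

A convex function $f$ has \emph{curvature at most} $M\succeq0$ if
\[
f(z+d)+f(z-d)\le 2f(z)+2|d|_M^2\quad\text{for all }z,d.
\]
For finite $f$, this says that $|z|_M^2-f(z)$ is convex, and it implies that $f$ has a Lipschitz gradient. Fix $Q\succeq0$ and $R\succ0$, and let $H=\mathrm{diag}(Q,R)$.

\begin{assumption}\label{ass:sys}
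$(A,B)$ is stabilizable and $(A,\sqrt Q)$ is observable.
\end{assumption}

\begin{assumption}\label{ass:cost}
The stage cost $c:\R^{n+m+l}\to[0,\infty]$ is convex and lower semicontinuous, with $\inf c=0$. For each $v$, the function $c(\cdot,\cdot,v)$ is either identically $+\infty$, or finite with curvature at most $H$. Moreover, $c$ is coercive in the sense that $c(x,a)\ge\alpha(|\sqrt Qx|+|a|)-\beta$ for some $\alpha,\beta>0$.
\end{assumption}

We say that $c$ is \emph{strongly convex} if $c(x,a)-\alpha'(|x|_Q^2+|a|^2)$ is convex for some $\alpha'>0$. This is assumed only where stated.

The problem of~\cite{KY20} has $l=0$, $\Wset=\R^k$ and the strongly convex cost $|x|_Q^2+|u|_R^2$. Assumption~\ref{ass:cost} also admits Huber functions of $(x,u)$ and squared distances from $(x,u)$ to a compact convex set. The cost of $v$ can be a norm or the indicator of a compact convex set. If all inputs are of the latter type, Assumption~\ref{ass:sys} requires $A$ to be stable.

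Throughout, $C$ and $\varepsilon$ denote positive constants that may change from line to line. They do not depend on the time or the horizon, and unless indicated they do not depend on the state. By observability, every trajectory of~\eqref{sys}, and every difference of two trajectories, satisfies
\begin{equation}\label{obs}
|x_t|+|x_{t+n}|\le C\sum_{s=t}^{t+n-1}\big(|\sqrt Qx_s|+|a_s|+|w_s|\big).
\end{equation}

\subsection{Minimax Control with a Wasserstein Penalty}

Let $\mathcal P_2(\Wset)$ be the set of laws on $\Wset$ with finite second moment. Let $W_2(\mu,\nu)^2$ be the minimum of $\E|w-\xi|^2$ over couplings of $w\sim\mu$ and $\xi\sim\nu$. A control policy $\pi$ chooses $a_t$ as a Borel function of the history. The opponent's policy $\gamma$ then chooses the conditional law $\mu_t\in\mathcal P_2(\Wset)$ of $w_t$, also as a Borel function of the history. For a fixed $x_0$, put
\[
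J_T(\pi,\gamma)=\E\sum_{t=0}^{T-1}\big[c(x_t,a_t)-\lambda W_2(\mu_t,\nu)^2\big],
\]
with $J_T=-\infty$ if the expected penalty is infinite. The controller minimizes, and the opponent maximizes, the long-run value of $J_T/T$.

\section{Finite-Horizon Case}\label{sec:finite}

We index value functions by the number $j$ of remaining stages. Given a terminal cost $V_0$, dynamic programming gives $V_{j+1}=\T V_j$, where
\begin{equation}\label{bell}
\begin{split}
\T V(x)&=\inf_a\big\{c(x,a)+F_V(Ax+\hat Ba)\big\},\\
F_V(y)&=\sup_{\mu\in\mathcal P_2(\Wset)}\Big\{\int V(y+\Xi w)\,d\mu(w)-\lambda W_2(\mu,\nu)^2\Big\}.
\end{split}
\end{equation}
There is no closed form for $V_j$ in general, but a Riccati recursion bounds its curvature. For $P\succeq0$ with $\Xi^\top P\Xi\prec\lambda I$, define $S(P)$ and $\Ric_\lambda(P)$ by
\begin{equation}\label{var}
\begin{split}
|y|^2_{S(P)}&=\max_{w\in\R^k}\big\{|y+\Xi w|_P^2-\lambda|w|^2\big\},\\
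|x|^2_{\Ric_\lambda(P)}&=\min_{u\in\R^m}\big\{|x|_Q^2+|u|_R^2+|Ax+Bu|^2_{S(P)}\big\},
\end{split}
\end{equation}
and write the minimizer as $u=K(P)x$. Then $S(P)=(I-\theta P\Xi\Xi^\top)^{-1}P$. The matrix
\[
I+PW=(I-\theta P\Xi\Xi^\top)\big(I+S(P)BR^{-1}B^\top\big)
\]
is invertible whatever the sign of $W$, and
\[
\Ric_\lambda(P)=Q+A^\top P\bar A(P),\qquad \bar A(P):=(I+WP)^{-1}A.
\]
This is the Riccati map of~\cite{KY20}. By~\eqref{var}, it is nondecreasing in $P$ and nonincreasing in $\lambda$.

\begin{lemma}\label{lem:step}
Let Assumption~\ref{ass:cost} hold. Let $V:\R^n\to\R$ be convex and bounded below, with curvature at most $P$, where $\delta:=\lambda-\|\Xi^\top P\Xi\|>0$.

(a) The function $w\mapsto V(y+\Xi w)-\lambda|w-\xi|^2$ has a unique maximizer $w_V(y,\xi)$ on $\Wset$. It is continuous in $(y,\xi)$ and $(\lambda/\delta)$-Lipschitz in $\xi$. The law of $w_V(y,\xi)$ with $\xi\sim\nu$ is the unique maximizer in~\eqref{bell}.

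(b) The infimum in~\eqref{bell} is attained. The function $\T V$ is finite, convex and bounded below, with curvature at most $\Ric_\lambda(P)$.

(c) Let $a$ be a minimizer at $x$ and let $\xi\sim\nu$. Set $w=w_V(Ax+\hat Ba,\xi)$, $x^+=Ax+\hat Ba+\Xi w$, $p=\frac12\nabla\T V(x)$ and $p^+=\frac12\nabla V(x^+)$. Then
\begin{equation}\label{ham}
w=\mathrm{proj}_{\Wset}(\xi+\theta\Xi^\top p^+),\qquad
2g\in\partial c(x,a),\quad\text{where } g:=\big(p-A^\top\E p^+,\,-\hat B^\top\E p^+\big).
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:step}.
\end{proof}

For $Q_f\succeq0$, consider the recursion $P_0=Q_f$, $P_{j+1}=\Ric_\lambda(P_j)$, and define
\[
\bar\lambda(Q_f)=\inf\{\lambda>0:\ \Xi^\top P_j\Xi\prec\lambda I\text{ for all }j\ge0\}.
\]
The condition in braces is Assumption~1 of~\cite{KY20}. By monotonicity, it holds for every $\lambda>\bar\lambda(Q_f)$. A sufficient test for $\lambda>\bar\lambda(Q_f)$ is the existence of $\hat P$ with
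\begin{equation}\label{cert}
Q_f\preceq\hat P,\qquad \Xi^\top\hat P\Xi\prec\lambda I,\qquad \Ric_\lambda(\hat P)\prec\hat P.
\end{equation}
Indeed, these inequalities persist for a slightly smaller penalty and keep all iterates below $\hat P$. If $A+BK$ is stable, a large multiple of a strict Lyapunov matrix for $A+BK$ satisfies~\eqref{cert} for all large $\lambda$. Hence $\bar\lambda(Q_f)<\infty$ under Assumption~\ref{ass:sys}.

Let $\Cl$ be the set of convex functions $\R^n\to\R$ that are bounded below and have curvature at most some $Q_f$ with $\bar\lambda(Q_f)<\lambda$.

\begin{assumption}\label{ass:pen}
The terminal cost $V_0$ belongs to $\Cl$, with curvature bound $Q_f$ satisfying $\bar\lambda(Q_f)<\lambda$.
\end{assumption}

For $V_0=0$, this is the single condition $\lambda>\bar\lambda(0)$.

\begin{theorem}[Finite-horizon solution]\label{thm:fin}
Under Assumptions~\ref{ass:cost} and~\ref{ass:pen}, each $V_j$ is convex and bounded below, with curvature at most $P_j$. At every stage a minimizing action exists, and the worst-case distribution for a given state and action is unique. If $\nu$ consists of $N$ atoms, this distribution consists of at most $N$ atoms.
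\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:step} inductively.
\end{proof}

We call the tuple in Lemma~\ref{lem:step}(c) a \emph{saddle step}. Fix Borel selections of the minimizers, for example those of least norm. A \emph{saddle path} of horizon $j$ is obtained by concatenating the saddle steps for $V_{j-1},\dots,V_0$, driven by independent $\xi_t\sim\nu$. Its costate is $p_t=\frac12\nabla V_{j-t}(x_t)$. Coercivity makes the minimizers locally bounded in $x$, so every variable along such a path is a bounded random variable.

\section{Infinite-Horizon Case}\label{sec:infinite}

We first find the limit of the curvature bounds. Arguments of the following kind are standard in $H_\infty$ theory~\cite{BB95,KNP91}. A proof is included so that arbitrary terminal weights are covered.

\begin{lemma}\label{lem:ric}
Let Assumption~\ref{ass:sys} hold and let $\lambda>\bar\lambda(Q_f)$. Then $P_j$ converges to a fixed point $P_{ss}$ of $\Ric_\lambda$, which is the same for all such $Q_f$. There is a matrix $\hat P\succ P_{ss}$ with $\Xi^\top\hat P\Xi\prec\lambda I$ and $\Ric_\lambda(\hat P)\prec\hat P$. In particular, $\bar\lambda(P_{ss})<\lambda$.
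\end{lemma}

\begin{proof}
See Appendix~\ref{app:ric}.
\end{proof}

For the rest of this section, Assumptions~\ref{ass:sys}--\ref{ass:pen} are in force. We fix $\hat P$ as in Lemma~\ref{lem:ric} and set
\[
X=\hat P^{-1},\qquad Y=X-\theta\Xi\Xi^\top=S(\hat P)^{-1}\succ0,\qquad L(x,p)=x^\top p-|p|_X^2 .
\]

\subsection{Passing from the Finite to the Infinite Horizon}

We recall cocoercivity in a form that allows singular $Q$ and the input $v$. Define
\[
H^*(g)=\sup_{d\in\R^{n+m}}\big\{2g^\top(d,0)-|d|_H^2\big\}\in[0,\infty].
\]
If $2g\in\partial c(z)$ and $2g'\in\partial c(z')$, then
\begin{equation}\label{coco}
c(z')\ge c(z)+2g^\top(z'-z)+H^*(g'-g),\qquad (z'-z)^\top(g'-g)\ge H^*(g'-g).
\end{equation}
To see this, let $\hat d=(d,0)$. Convexity at $z$ and the curvature bound at $z'$ give
\[
c(z)+2g^\top(z'-\hat d-z)\le c(z'-\hat d)\le c(z')-2g'^\top\hat d+|d|_H^2 .
\]
Optimizing over $d$ gives the first inequality. Adding it to the inequality with $z,z'$ exchanged gives the second. The same inequalities hold for a finite convex function with curvature at most $M\succ0$, with $|\cdot|^2_{M^{-1}}$ in place of $H^*$.

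Next, we dualize the Riccati inequality. Choose $\kappa\in(0,1)$ with $\Ric_\lambda(\hat P)\preceq\kappa\hat P$, and let $K=K(\hat P)$. Let $p$ be any vector and $p^+$ any bounded random vector. Put $\bar p=\E p^+$ and define $g$ as in~\eqref{ham}. For every $e\in\R^n$,
\begin{align*}
H^*(g)&\ge2p^\top e-2\bar p^\top(A+BK)e-|e|_Q^2-|Ke|_R^2,\\
\E|p^+|_Y^2\ge|\bar p|_Y^2&\ge2\bar p^\top(A+BK)e-|(A+BK)e|^2_{S(\hat P)}.
\end{align*}
The right-hand sides add up to at least $2p^\top e-\kappa|e|^2_{\hat P}$, whose maximum is $|p|_X^2/\kappa$. So for any finite $\sigma\ge H^*(g)$ we have $|p|_X^2\le\kappa(\sigma+\E|p^+|_Y^2)$. Since $\kappa<1$ and $X,Y\succ0$,
\begin{equation}\label{dual}
\sigma+\E|p^+|_Y^2-|p|_X^2\ \ge\ \varepsilon\big(\sigma+|p|^2+\E|p^+|^2\big).
\end{equation}

\begin{lemma}\label{lem:mono}
Consider two saddle steps driven by the same $\xi$, possibly from different states and for different value functions. Denote their differences by tildes, and let $z=(x,a)$. Then $\tilde z^\top\tilde g\ge0$, $|\tilde w|\le\theta|\Xi^\top\tilde p^+|$, and
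\[
L(\tilde x,\tilde p)-\E L(\tilde x^+,\tilde p^+)\ \ge\ \varepsilon\big(\tilde z^\top\tilde g+|\tilde p|^2+\E|\tilde p^+|^2\big).
\]
\end{lemma}

\begin{proof}
The dynamics and the definition of $g$ give
\begin{equation}\label{pair}
x^\top p=z^\top g+\E[(x^+)^\top p^+]-\E[w^\top\Xi^\top p^+].
\end{equation}
Both relations used are linear, so~\eqref{pair} also holds for the differences. Projections are nonexpansive, so~\eqref{ham} yields $|\tilde w|\le\theta|\Xi^\top\tilde p^+|$. Thus $\tilde w^\top\Xi^\top\tilde p^+\le\theta|\Xi^\top\tilde p^+|^2$, and
\[
L(\tilde x,\tilde p)-\E L(\tilde x^+,\tilde p^+)\ge\tilde z^\top\tilde g+\E|\tilde p^+|_Y^2-|\tilde p|_X^2 .
\]
By~\eqref{coco}, we may apply~\eqref{dual} to the differences with $\sigma=\tilde z^\top\tilde g$.
\end{proof}

If $c$ has flat pieces, Lemma~\ref{lem:mono} gives no control of $\tilde x$, and two saddle paths need not approach each other. The next lemma supplies the bound on the states that is needed instead.

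\begin{lemma}\label{lem:bound}
There are $j_1$ and $C$, depending on $V_0$, such that for all $j\ge j_1$,
\[
|\nabla V_j(0)|\le C,\qquad V_j-V_j(0)\ge-C,
\]
and every saddle path of horizon $j$ from $x$ satisfies, almost surely,
\[
|x_t|+|p_t|^2\le C(1+|x|^2),\qquad 0\le t\le j-j_1 .
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:bound}.
\end{proof}

\begin{theorem}[Convergence]\label{thm:main}
Let Assumptions~\ref{ass:sys}--\ref{ass:pen} hold. There is exactly one pair $(h,\rho)\in\Cl\times\R$ with
\begin{equation}\label{acoe}
\T h=h+\rho,\qquad h(0)=0 .
\end{equation}
The function $h$ has curvature at most $P_{ss}$. Moreover, $V_{j+1}(0)-V_j(0)\to\rho$, and
\begin{equation}\label{rate}
|\nabla V_j(x)-\nabla h(x)|\le C(1+|x|^2)\,j^{-1/2}\qquad\text{for all }x\in\R^n,\ j\ge1 .
\end{equation}
If $c$ is strongly convex, then $j^{-1/2}$ can be replaced by $\omega^j$ for some $\omega\in(0,1)$.
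\end{theorem}

\begin{proof}
\emph{Comparison.} Take $V_0,V_0'\in\Cl$, and choose constants in Lemma~\ref{lem:bound} that serve for both. Let $\tau\ge1$ and $j,j'\ge j_1+\tau$. Run the two saddle paths of horizons $j$ and $j'$ from the same $x$ with the same $\xi_t$. For $0\le t\le\tau$, put
\[
m_t=-\E L(\tilde x_t,\tilde p_t),\qquad q_t=(\E|\tilde p_t|^2)^{1/2}.
\]
Since $\tilde x_0=0$, we have $m_0=|\tilde p_0|_X^2\ge0$. Lemma~\ref{lem:mono} shows that $m_t$ is nondecreasing. Lemma~\ref{lem:bound} gives $m_t\le Dq_t$ and $q_t\le D$, with $D=C(1+|x|^2)$. Hence
\[
m_{t+1}-m_t\ge\varepsilon(q_t^2+q_{t+1}^2)\ge2\varepsilon\,m_tm_{t+1}/D^2 .
\]
If $m_0>0$, we divide by $m_tm_{t+1}$ and sum over $t<\tau$ to get $1/m_0\ge2\varepsilon\tau/D^2$. In all cases,
\begin{equation}\label{cauchy}
|\nabla V_j(x)-\nabla V'_{j'}(x)|\le C(1+|x|^2)\,\tau^{-1/2}.
\end{equation}

\emph{Existence.} Taking $V_0'=V_0$ shows that $h_j:=V_j-V_j(0)$ converges locally uniformly, together with its gradient, to a function $h$. Letting $j'\to\infty$ in~\eqref{cauchy} gives~\eqref{rate} for large $j$. The remaining $j$ are covered by enlarging $C$, since the gradients are Lipschitz. The function $h$ is convex, is bounded below by Lemma~\ref{lem:bound}, and has curvature at most $P_{ss}$. So $h\in\Cl$ by Lemma~\ref{lem:ric}.

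For large $j$, both $h_j$ and $h$ lie between $-C$ and $C|x|+|x|^2_{\hat P}$. As $\Xi^\top\hat P\Xi\prec\lambda I$, the maximizers $w_{h_j}(y,\xi)$ are uniformly bounded for bounded $y$. Thus $F_{h_j}\to F_h$ locally uniformly. Also $F_{h_j}\ge-C$, so by coercivity the minimizers at a fixed $x$ stay in a compact set. Therefore $\T h_j\to\T h$ pointwise. Passing to the limit in $\T h_j=h_{j+1}+V_{j+1}(0)-V_j(0)$ proves~\eqref{acoe} and the convergence of the increments.

\emph{Uniqueness.} If $(h',\rho')$ is another solution, take $V_0'=h'$. Then $\nabla V'_{j'}=\nabla h'$ for all $j'$, so~\eqref{cauchy} gives $h'=h$, and then $\rho'=\rho$.

\emph{Strongly convex costs.} Here $\tilde z^\top\tilde g\ge\alpha'(|\tilde x|_Q^2+|\tilde a|^2)$. Summing Lemma~\ref{lem:mono} over $n$ steps and using~\eqref{obs} gives, for any two saddle paths with common $\xi_t$,
\begin{equation}\label{strong}
\E L(\tilde x_t,\tilde p_t)-\E L(\tilde x_{t+n},\tilde p_{t+n})\ge\varepsilon\,\E\big[|\tilde x_t|^2+|\tilde p_t|^2\big].
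\end{equation}
Since $|L(x,p)|\le C(|x|^2+|p|^2)$, we obtain $m_{t+n}\ge(1+\varepsilon)m_t$. Together with $m_\tau\le D^2$, this gives $m_0\le(1+\varepsilon)^{-\lfloor\tau/n\rfloor}D^2$.
\end{proof}

\subsection{Optimality and Closed-Loop Stability}

Let $\pi^\star(x)$ be any Borel selection of the minimizers in $\T h(x)$. Define an opponent $\gamma^\star$ that runs a copy of the optimal closed loop,
\[
x_0^\star=x_0,\qquad x^\star_{t+1}=Ax_t^\star+\hat B\pi^\star(x_t^\star)+\Xi w_t,
\]
and selects as $\mu_t$ the law of $w_h(Ax_t^\star+\hat B\pi^\star(x_t^\star),\xi)$ with $\xi\sim\nu$. Against $\pi^\star$ we have $x_t^\star=x_t$, so $\gamma^\star$ plays the worst-case distribution of Lemma~\ref{lem:step}.

\begin{theorem}[Minimax optimality]\label{thm:opt}
Let Assumptions~\ref{ass:sys}--\ref{ass:pen} hold. For each $x_0$ there is $C$ such that, for all $T$ and all policies $\pi$ and $\gamma$,
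\[
J_T(\pi^\star,\gamma)-C\ \le\ T\rho\ \le\ J_T(\pi,\gamma^\star)+C .
\]
In particular, $(\pi^\star,\gamma^\star)$ is a saddle point of the average-cost game, whose value is $\rho$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

Unlike~\cite[Theorem~3(c)]{KY23}, this statement puts no growth restriction on $\E h(x_T)$ under the competing policies.

\begin{theorem}[Stability]\label{thm:stab}
Let Assumptions~\ref{ass:sys}--\ref{ass:pen} hold, and let the controller use $\pi^\star$.

(a) Under $\gamma^\star$, $\sup_t|x_t|\le C(1+|x_0|^2)$ almost surely. Under any opponent,
\begin{equation}\label{iss}
\sum_{t<T}\E|x_t|\le C\Big(|x_0|^2+T+\sum_{t<T}\E W_2(\mu_t,\nu)^2\Big).
\end{equation}

(b) Suppose that $c$ is strongly convex. Then~\eqref{iss} holds with $\E|x_t|^2$ on the left, and $\pi^\star$ is uniquely determined and Lipschitz. Two worst-case closed-loop paths driven by the same $\xi_t$ satisfy
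\[
\E|x_t-x_t'|^2\le C\omega^t|x_0-x_0'|^2
\]
for some $\omega\in(0,1)$. The worst-case closed loop has a unique invariant law in $\mathcal P_2(\R^n)$, and the law of $x_t$ converges to it geometrically in $W_2$.
\end{theorem}

\begin{proof}
(a) The worst-case closed loop is a saddle path of every horizon for the terminal cost $h$, so Lemma~\ref{lem:bound} gives the first claim. By~\eqref{tele} in Appendix~\ref{app:opt}, $\sum_{t<T}\E c(x_t,a_t)$ is bounded by the right-hand side of~\eqref{iss}. So is $\sum_{t<T}\E|w_t|^2$, because $\E|w_t|^2\le C+2\E W_2(\mu_t,\nu)^2$. Now use coercivity, together with~\eqref{sys} for $t<n$ and~\eqref{obs} for $t\ge n$.

(b) Expanding $c$ about a minimizer (see Appendix~\ref{app:bound}) gives $c\ge\varepsilon(|x|_Q^2+|a|^2)-C$. The argument in (a) then gives the mean-square version of~\eqref{iss}.

For two paths associated with $h$, put $\ell_t=\E L(\tilde x_t,\tilde p_t)$. Since $h$ has curvature at most $\hat P$, \eqref{coco} gives $\ell_t\ge0$ and $\ell_0\le C|\tilde x_0|^2$. Lemma~\ref{lem:mono} yields $\varepsilon\alpha'|\tilde a_0|^2\le\ell_0$. So the minimizer is unique and Lipschitz in the state. By~\eqref{strong}, $\ell_{t+n}\le(1-\varepsilon)\ell_t$ and $\E|\tilde x_t|^2\le C\ell_t$. As $\ell_t$ is nonincreasing, the contraction estimate follows. Hence a power of the transition kernel is a strict contraction of the complete space $(\mathcal P_2(\R^n),W_2)$, which proves the last claim.
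\end{proof}

\section{Relations to Linear-Quadratic and $H_\infty$ Control}\label{sec:hinf}

The number $\bar\lambda(Q_f)$ is the squared state-feedback $H_\infty$ level of the bounding quadratic problem, taken uniformly over all horizons~\cite{BB95,KY20}. It does not depend on $\nu$, $\Wset$ or $B_v$, and it depends on $c$ only through $(Q,R)$. The next result shows that our hypotheses cover the setting of~\cite{KY20} whenever the steady-state worst-case distribution of that paper is defined. It also shows that no smaller threshold works for the whole class of costs.

\begin{proposition}\label{prop:sharp}
Let $l=0$, $\Wset=\R^k$, $c=|x|_Q^2+|u|_R^2$ and $V_0=|x|^2_{Q_f}$.

(a) Suppose, as in~\cite{KY20}, that $\Xi^\top P_j\Xi\prec\lambda I$ for all $j$, that $W\succeq0$, that $(A,\sqrt W)$ is stabilizable and that $(A,\sqrt Q)$ is observable. Suppose also that $\Xi^\top(\lim_jP_j)\Xi\prec\lambda I$. Then Assumptions~\ref{ass:sys}--\ref{ass:pen} hold.

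(b) If $\lambda<\bar\lambda(Q_f)$, then $V_j\equiv+\infty$ for some $j$.
\end{proposition}

\begin{proof}
(a) Assumption~\ref{ass:cost} is clear. Since $0\preceq W\preceq BR^{-1}B^\top$, the pair $(A,B)$ is stabilizable. By~\cite[Theorems~3 and~4]{KY20}, $P_j$ tends to a fixed point $P$ with $\bar A(P)$ stable. The last paragraph of Appendix~\ref{app:ric} then provides $\hat P\succ P$ satisfying the two strict inequalities in~\eqref{cert}. Choose $i$ with $P_i\prec\hat P$. These three inequalities, and $\Xi^\top P_j\Xi\prec\lambda I$ for $j\le i$, persist for a slightly smaller penalty. By monotonicity, the recursion for that penalty is well defined for all $j$. Hence $\bar\lambda(Q_f)<\lambda$.

(b) Choose $\lambda<\lambda'<\bar\lambda(Q_f)$. For the penalty $\lambda'$, there is a first $j$ at which the Riccati iterate $P_j'$ satisfies $\|\Xi^\top P_j'\Xi\|\ge\lambda'$. The corresponding value iterate is $|x|^2_{P_j'}$ plus an affine function, and it is at most $V_j$. Dirac masses far out along a top eigenvector of $\Xi^\top P_j'\Xi$ then show that $F_{V_j}\equiv+\infty$.
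\end{proof}

\section{Examples}\label{sec:ex}

\emph{Convergence can fail at $\lambda=\bar\lambda(Q_f)$.} In the quadratic problem, take
\[
A=\tfrac12\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad B=0,\qquad \Xi=I,\qquad Q=\tfrac16I,\qquad \lambda=1 .
\]
Then $\Ric_1(\mathrm{diag}(s,r))=\mathrm{diag}(f(r),f(s))$, where $f(s)=\frac16+\frac{s}{4(1-s)}$ fixes both $\frac14$ and $\frac23$. From $Q_f=\mathrm{diag}(\frac14,\frac23)$, the recursion has period two, although $\Xi^\top P_j\Xi\prec I$ for all $j$. By Lemma~\ref{lem:ric}, $\bar\lambda(Q_f)=1$. So the inequality in Assumption~\ref{ass:pen} must be strict.

\medskip
\emph{Convexity and coercivity alone do not suffice.} Take
\[
x^+=-x+u,\qquad \Xi=0,\qquad c=|u|+(|x|-1)_+^2,\qquad V_0=\tfrac14(x-1)^2 .
\]
Only the curvature bound in $u$ fails. Since $|V_0'|\le1$ on $[-1,1]$, any input sequence from $x\in[-1,1]$ satisfies $V_0(x_j)\ge V_0((-1)^jx)-\sum_{t<j}|u_t|$. Thus $V_j(x)=V_0((-1)^jx)$ on this interval, and the gradients oscillate.

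\medskip
\emph{The exponent $1/2$ in~\eqref{rate} is optimal.} Fix an even integer $d\ge2$. Let $x=(s,r)$, $s^+=0$, $r^+=r+u+v$ and $\Xi=0$. Take $V_0=r^2$ and
\[
c=u^2+(|r|-1)_+^2+(|v|-s)_+^2+(s-1+v^d)_+^2 .
\]
This cost is convex with a nonempty compact zero set, so it is coercive. Assumptions~\ref{ass:sys}--\ref{ass:pen} hold with $Q=\mathrm{diag}(2,1)$, $R=1$ and any $\lambda$. We have $V_j\ge0=V_j(0)$, and the inputs $(u,v)=(-1/j,0)$ give $V_j(1,1)\le1/j$. Hence $(1,1)$ minimizes $h$, and $\nabla h(1,1)=0$.

Let $G(r)=V_{j-1}(0,r)$. When $s=0$, the stage cost is at least $(u+v)^2/2$, so the Cauchy--Schwarz inequality gives $G(r)\ge r^2/(2j)$. Since $G$ is convex and $G(0)=0$, it follows that $G'(r)\ge r/(2j)$ for $r>0$. The optimal first input from $(1,1)$ satisfies $u^2+v^{2d}\le1/j$. For large $j$, stationarity in $v$ therefore gives
\[
2d\,|v|^{2d-1}=G'(1+u+v)\ge\frac1{4j}.
\]
By~\eqref{ham},
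\[
\partial_sV_j(1,1)=2v^d\ge2\,(8dj)^{-d/(2d-1)} .
\]
As $d$ is arbitrary, no exponent larger than $1/2$ is valid for all problems covered by Theorem~\ref{thm:main}.

\section{Conclusions and Future Work}

For a stabilizable and observable linear system with a compactly supported nominal law, one Riccati threshold guarantees convergence, minimax optimality and stability for all coercive convex costs with a given curvature bound. The threshold is exact for this class, although a particular nonquadratic cost may tolerate a smaller penalty. Finding the threshold of an individual cost remains open. Nominal laws with unbounded support and hard state constraints are also outside our results.

\appendix

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

(a) The function $w\mapsto(\lambda-\delta)|w|^2-V(y+\Xi w)$ is convex. So the objective is strongly concave, and its maximizer on $\Wset$ exists, is unique and depends continuously on $(y,\xi)$. Its variational inequality is the projection formula in~\eqref{ham}. Adding the variational inequalities for $\xi$ and $\xi'$ gives $\delta|w-w'|^2\le\lambda(\xi-\xi')^\top(w-w')$, which is the Lipschitz bound.

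Let $f(y,\xi)$ be the maximum value. For any $\mu$, an optimal coupling with $\nu$ shows that the objective in~\eqref{bell} is at most $\E f(y,\xi)$. Equality requires $w=w_V(y,\xi)$ almost surely. The law of $w_V(y,\xi)$ attains this bound, because its squared distance from $\nu$ is at most $\E|w_V(y,\xi)-\xi|^2$. Thus $F_V(y)=\E f(y,\xi)$.

(b) The function $f(\cdot,\xi)$ is convex as a supremum of convex functions. Taking $w=\xi$ shows that $F_V\ge\inf V$. By~\eqref{var}, the quadratic form $|y|^2_{S(P)}+\lambda|w|^2-|y+\Xi w|_P^2$ is nonnegative, and hence convex. Therefore
\[
|y|^2_{S(P)}+\lambda|w-\xi|^2-V(y+\Xi w)
\]
is jointly convex in $(y,w)$. Its minimum over $w\in\Wset$ is convex in $y$. So $f(\cdot,\xi)$ and $F_V$ have curvature at most $S(P)$.

By Assumption~\ref{ass:cost}, the infimum over $a$ is finite and attained, and $\T V\ge\inf V$. Partial minimization preserves convexity. If $a$ is optimal at $x$, using $a\pm(K(P)d,0)$ at $x\pm d$ gives
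\[
\T V(x+d)+\T V(x-d)\le2\T V(x)+2|d|^2_{\Ric_\lambda(P)}.
\]

(c) Let $y=Ax+\hat Ba$. The vector $2p^+$ is a subgradient of $f(\cdot,\xi)$ at $y$. Since $F_V$ is differentiable, $\nabla F_V(y)=2\E p^+$. By convexity of $\T V$, the pair $(x,a)$ minimizes
\[
(x',a')\mapsto c(x',a')+F_V(Ax'+\hat Ba')-2p^\top x'.
\]
The optimality condition for this problem is $2g\in\partial c(x,a)$. \qed

\section{Proof of Lemma~\ref{lem:ric}}\label{app:ric}

Choose $\lambda_0\in(\bar\lambda(Q_f),\lambda)$. By monotonicity, $\Xi^\top P_j\Xi\preceq\lambda_0I$ for all $j$. Fix a horizon $T$ and consider~\eqref{sys} with $v=0$ and a deterministic sequence $w=(w_0,\dots,w_{T-1})$ in $\R^k$. Let
\[
I_T(x,w)=\min_{u_0,\dots,u_{T-1}}\Big\{\sum_{t<T}\big(|x_t|_Q^2+|u_t|_R^2\big)+|x_T|^2_{Q_f}\Big\},\qquad x_0=x .
\]
This is a nonnegative quadratic form in $(x,w)$. Using the Riccati gains for the penalty $\lambda_0$ and telescoping~\eqref{var} gives $I_T(0,w)\le\lambda_0|w|^2$. A stabilizing gain gives $I_T(x,0)\le C|x|^2$. By the triangle inequality,
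\begin{equation}\label{semi}
\sqrt{I_T(x,w)}\le\sqrt{\lambda_0}\,|w|+C|x| .
\end{equation}

Write $\bar A_j=\bar A(P_j)$ and define
\[
x_{t+1}=\bar A_{T-t-1}x_t,\quad p_t=P_{T-t}x_t,\quad u_t=-R^{-1}B^\top p_{t+1},\quad w_t=\theta\Xi^\top p_{t+1}.
\]
These sequences satisfy the dynamics, $p_t=Qx_t+A^\top p_{t+1}$ and $p_T=Q_fx_T$. With the formula for $u_t$, these are the first-order conditions of the convex problem defining $I_T(x,w)$, so $u$ attains the minimum. Telescoping $x_t^\top p_t$ gives
\[
I_T(x,w)-\lambda|w|^2=|x|^2_{P_T}\ge0 .
\]
By~\eqref{semi}, both $|w|^2$ and $I_T(x,w)$ are at most $C|x|^2$. Then~\eqref{sys} and~\eqref{obs} give $\sum_{t\le T}|x_t|^2\le C|x|^2$.

The same bound applies from each intermediate time, so $|x_t|^2\le C|x_s|^2$ for $s\le t$. Summing over $s$ gives $(t+1)|x_t|^2\le C|x|^2$. Consequently the products $\bar A_i\bar A_{i+1}\cdots\bar A_{i+t-1}$ have norm at most $1/2$ for some $t$ independent of $i$, and they decay geometrically in $t$, uniformly in $i$.

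Direct calculation gives
\begin{equation}\label{diff}
\Ric_\lambda(P)-\Ric_\lambda(P')=\bar A(P)^\top(P-P')\bar A(P').
\end{equation}
Iterating~\eqref{diff} shows that $P_{j+1}-P_j$ decays geometrically. So does the difference between the recursions from two terminal weights that satisfy the hypothesis. The common limit satisfies $\Xi^\top P_{ss}\Xi\preceq\lambda_0I$ and is a fixed point. Letting $i\to\infty$ in the product bound shows that $\bar A=\bar A(P_{ss})$ is stable.

Let $M=I+\bar A^\top M\bar A$ and $\hat P=P_{ss}+\eta M$. By~\eqref{diff}, $\Ric_\lambda(\hat P)=\hat P-\eta I+O(\eta^2)$. For small $\eta>0$, the matrix $\hat P$ has the required properties. The test~\eqref{cert} then gives $\bar\lambda(P_{ss})<\lambda$. \qed

\section{Proof of Lemma~\ref{lem:bound}}\label{app:bound}

Choose $j_0$ with $P_j\prec\hat P$ for all $j\ge j_0$, and let $j_1=j_0+n$. With $p=\frac12\nabla V_j(x)$, define
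\[
\Phi_j(x)=x^\top p-|p|_X^2,\qquad \Psi_j(x)=V_j(x)-V_j(0)-|p|_X^2 .
\]
We use $\Phi_j$ to bound $\nabla V_j(0)$, and then $\Psi_j$ to bound individual paths.

\emph{Step 1: each of these functions is bounded below.} Fix $j\ge j_0$ and choose $M\succ0$ with $P_j\preceq M\prec\hat P$. Minimizing $V_j(x)-2p^\top d+|d|_M^2\ge V_j(x-d)$ over $d$ gives
\[
V_j(x)-\inf V_j\ge|p|^2_{M^{-1}},
\]
so $\inf\Psi_j>-\infty$. By~\eqref{coco},
\[
2x^\top p\ge V_j(x)-V_j(0)+\big|p-\tfrac12\nabla V_j(0)\big|^2_{M^{-1}}.
\]
Since $M^{-1}\succ X$, the two inequalities together give $\inf\Phi_j>-\infty$.

\emph{Step 2: estimates for one saddle step.} Along a direction $(d,0,0)$ with $Qd=0$, the cost $c$ is affine and nonnegative on its domain, and hence constant. It is coercive modulo these directions, so it has a minimizer $z_*$.

Consider a saddle step from $V_j$ to $V_{j-1}$ with $j>j_0$, and put
\[
\sigma=\min\{c(z),\,(z-z_*)^\top g\},\qquad \Delta=c(z)+|p|^2+\E|p^+|^2 .
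\]
Since $c(z_*)=0$ and $0\in\partial c(z_*)$, \eqref{coco} gives $\sigma\ge H^*(g)$. Convexity gives $\sigma\ge c(z)/2$. So by~\eqref{dual},
\begin{equation}\label{one}
\sigma+\E|p^+|_Y^2-|p|_X^2\ge\varepsilon\Delta .
\end{equation}
As $\xi\in\Wset$, \eqref{ham} implies
\begin{equation}\label{wxi}
|w-\xi|\le\theta|\Xi^\top p^+| .
\end{equation}
The support of $\nu$ is compact and $V_{j-1}$ has curvature at most $\hat P$. By Lemma~\ref{lem:step}(a), $x^+$ and $p^+$ therefore vary by at most $C$ as $\xi$ ranges over the support. For every such $\xi$, it follows that $|p^+|\le C+\sqrt\Delta$ and
\begin{equation}\label{osc}
|\Psi_{j-1}(x^+)-\E\Psi_{j-1}(x^+)|\le C(1+\sqrt\Delta).
\end{equation}
Coercivity and~\eqref{wxi} give $|\sqrt Qx|+|a|+|w|\le C(1+\Delta)$. By~\eqref{obs}, a saddle path of horizon $j$ satisfies
\begin{equation}\label{window}
|x_t|+|p_t|^2\le C\Big(1+\sum_{s=t}^{t+n-1}\Delta_s\Big),\qquad t\le j-j_1,
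\end{equation}
where $\Delta_s$ is the value of $\Delta$ for the step taken at time $s$.

\emph{Step 3: a uniform lower bound on $\Phi_j$.} We have $z^\top g\ge\sigma+z_*^\top g\ge\sigma-C\sqrt\Delta$. By~\eqref{wxi}, $w^\top\Xi^\top p^+\le\theta|\Xi^\top p^+|^2+C|p^+|$. Thus~\eqref{pair} and~\eqref{one} give
\[
\Phi_j(x)-\E\Phi_{j-1}(x^+)\ge\varepsilon\Delta-C\sqrt\Delta\ge\tfrac\varepsilon2\Delta-C .
\]
Summing over $n$ steps and using~\eqref{window}, we obtain for $j\ge j_1$
\begin{equation}\label{ind}
\Phi_j(x)\ge\inf\Phi_{j-n}+\varepsilon(|x|+|p|^2)-C .
\end{equation}
So either $\Phi_j(x)\ge\inf\Phi_{j-n}$, or $(x,p)$ lies in a fixed ball, on which $x^\top p-|p|_X^2$ is bounded below. Induction from Step~1 gives $\Phi_j\ge-C$ for all $j\ge j_0$.

At $x=0$, this says that $|\nabla V_j(0)|\le C$. Hence
\begin{equation}\label{up}
\Psi_j(x)\le V_j(x)-V_j(0)\le C|x|+|x|^2_{\hat P}.
\end{equation}
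Using in~\eqref{bell} a fixed action $a$ with $c(0,a)<\infty$, we also get $V_{j+1}(0)-V_j(0)\le C$.

\emph{Step 4: the pathwise bound.} By~\eqref{wxi},
\[
V_j(x)=c(z)+\E\big[V_{j-1}(x^+)-\lambda|w-\xi|^2\big]\ge\sigma+\E V_{j-1}(x^+)-\theta\,\E|\Xi^\top p^+|^2 .
\]
Together with~\eqref{one} and the last bound of Step~3, this gives $\Psi_j(x)-\E\Psi_{j-1}(x^+)\ge\varepsilon\Delta-C$. By~\eqref{osc}, the expectation can be removed after changing the constants. Along a saddle path, put $\psi_t=\Psi_{j-t}(x_t)$. Using~\eqref{window}, we have almost surely
\begin{equation}\label{drift}
\begin{aligned}
\psi_{t+1}&\le\psi_t+C &&(t<j-j_0),\\
\psi_{t+n}&\le\psi_t-\varepsilon(|x_t|+|p_t|^2)+C &&(t\le j-j_1).
\end{aligned}
\end{equation}

In particular, \eqref{ind} holds with $\Psi$ in place of $\Phi$. The curvature bound gives $\Psi_j(x)\ge2p^\top x-|x|^2_{\hat P}-|p|_X^2$, which is bounded below when $(x,p)$ lies in a fixed ball. The induction of Step~3 therefore gives $V_j-V_j(0)\ge\Psi_j\ge-C$ for all $j\ge j_0$.

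By~\eqref{drift}, either $\psi_{t+n}\le\psi_t$ or $|x_t|\le C$. In the second case $\psi_{t+n}\le C$ by~\eqref{up}. The first line of~\eqref{drift} and~\eqref{up} bound $\psi_0,\dots,\psi_{n-1}$ by $C(1+|x|^2)$. Hence $\psi_t\le C(1+|x|^2)$ for all $t\le j-j_0$. Finally, for $t\le j-j_1$,
\[
\varepsilon(|x_t|+|p_t|^2)\le\psi_t-\psi_{t+n}+C\le C(1+|x|^2).
\]
\qed

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

Constants in this appendix may depend on $x_0$. Under $\pi^\star$, \eqref{acoe} gives, for every choice of $\mu_t$,
\[
c(x_t,a_t)+\int h(Ax_t+\hat Ba_t+\Xi w)\,d\mu_t(w)\le h(x_t)+\rho+\lambda W_2(\mu_t,\nu)^2 .
\]
We may assume that the expected penalty is finite. Since $c\ge0$ and $h$ is bounded below, all terms are then integrable by induction. Summing gives
\begin{equation}\label{tele}
\sum_{t<T}\E c(x_t,a_t)\le T\rho+h(x_0)-\inf h+\lambda\sum_{t<T}\E W_2(\mu_t,\nu)^2,
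\end{equation}
which proves the first inequality.

Now let any $\pi$ play against $\gamma^\star$. The copy $x_t^\star$ is a saddle path for $h$. By Lemma~\ref{lem:bound} and~\eqref{wxi}, the quantities $x_t^\star$, $p_t=\frac12\nabla h(x_t^\star)$, $w_t$ and $W_2(\mu_t,\nu)$ are uniformly bounded. We may assume that $\E c(x_t,a_t)<\infty$ for all $t<T$, since otherwise $J_T=+\infty$. Then $a_t$ and $x_{t+1}$ are integrable for $t<T$.

Put $e_t=x_t-x_t^\star$. The vector $e_{t+1}=Ae_t+\hat B(a_t-\pi^\star(x_t^\star))$ is determined before $w_t$ is drawn. The subgradient relation in~\eqref{ham} therefore gives
\[
\E c(x_t,a_t)\ge\E c(x_t^\star,\pi^\star(x_t^\star))+2\E[p_t^\top e_t]-2\E[p_{t+1}^\top e_{t+1}].
\]
The penalized cost of the copy over $\tau$ stages is $\tau\rho+h(x_0)-\E h(x^\star_\tau)$. Since $e_0=0$,
\begin{equation}\label{low}
J_\tau(\pi,\gamma^\star)\ge\tau\rho-C(1+\E|x_\tau|),\qquad 0\le\tau\le T .
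\end{equation}

It remains to remove the term $\E|x_\tau|$. Choose $b>0$ with $\rho+\lambda W_2(\mu_t,\nu)^2\le b$ for all $t$. Every stage contributes at least $\rho-b$ to $J_T$. Divide the stages into blocks of length $n$, counting backward from $T$, and call a block \emph{cheap} if the sum of $\E c(x_t,a_t)$ over it is at most $nb$. A block that is not cheap contributes at least $n\rho$.

If no block is cheap, then $J_T\ge T\rho-nb$. Otherwise, let $\tau$ be the first stage of the last cheap block. Coercivity and~\eqref{obs} give $\E|x_\tau|\le C$. By~\eqref{low},
\[
J_T(\pi,\gamma^\star)\ge J_\tau(\pi,\gamma^\star)+(T-\tau)\rho-nb\ge T\rho-C .
\]
\qed

\end{document}
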